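# Characterizing the Sparsest Cyclic and Acyclic Representations of Planar Gaussian Markov Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian Markov random field can always be written as a linear structural equation model. If the model must be acyclic, its number of edges is governed by the fill-in of the Cholesky factorization, which is of order $p\log p$ on a lattice with $p$ sites. Models with cycles, known in spatial statistics as simultaneous autoregressions, can be strictly sparser, and it has not been known whether they can avoid the fill-in. In this paper, we show that they cannot. For every planar graph, and more generally every graph excluding a fixed minor, and for almost every precision matrix on that graph, cycles reduce the number of parameters by at most a constant factor. Equivalently, the sparsest Cholesky factor is optimal, up to a constant, among all square roots of the matrix. We also characterize the optimal number graphically, in terms of packings of grid minors. The proof views the representations of a distribution as square roots of one matrix and bounds the number of zeros that these square roots can have.

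## 1. Introduction

Sparse Gaussian models are commonly specified in one of two ways. A Markov random field, or conditional autoregression (CAR), prescribes zeros in the precision matrix $K$ according to an undirected graph (Besag, 1974). A linear structural equation model, or simultaneous autoregression (SAR), writes each variable as a combination of its parents in a directed graph (DG) plus independent noise (Whittle, 1954). The second description amounts to a factorization $K=QQ^\top$ with a square matrix $Q$.

Every field has such a description, but sparsity may be lost on the way. For directed acyclic graphs (DAGs) the loss is well understood, because $Q$ is then a Cholesky factor. On the square lattice, the best ordering of the variables gives order $p\log p$ nonzero entries, although $K$ has only $O(p)$.

Once cycles are permitted, there is no ordering of the variables, and the arguments behind this lower bound no longer apply. Cycles can in fact help: a field on a ring may be represented by a directed ring, whereas every DAG needs chords. Ver Hoef et al. (2018) showed that a CAR model has infinitely many SAR representations, and pointed out that none of them is guaranteed to be sparse. This leaves a basic question: *can a sparse field be written as a sparse simultaneous autoregression, and how much can feedback save over the best DAG?*

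We answer this question, up to a constant factor, for planar neighborhood graphs, which are the usual setting of spatial models. Our starting point is the approach of Ghassami et al. (2020) to the equivalence of cyclic causal models. They identify a DG with the support of $Q$, pass between representations by rotating $Q$, and observe that for general parameters a planar rotation can be spent on only one zero. We use the same identification, and apply a dimension count, which resembles this observation, to small sets of columns. Our contributions are as follows.

- We show that near a large grid minor, the sparse columns of any square root have only a few independent long-range effects (Section 3).
- We prove a lower bound on the number of nonzero entries of every square root, for every graph and almost every $K$ (Theorem 1).
- We show that a DAG attains this bound, up to a constant, whenever the graph excludes a fixed minor (Theorem 2).
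- We conclude that on the square lattice, nested dissection has the optimal order of sparsity among all square roots (Corollary 1).

### 1.1. Related Work

George (1973) introduced nested dissection, and Hoffman et al. (1973) proved that its $p\log p$ fill on the lattice has the optimal order among elimination orderings. Lipton et al. (1979) and Chung & Mumford (1994) treated general planar graphs. All of these lower bounds concern triangular factors.

For translation-invariant models on the infinite lattice, the obstruction to a finite SAR representation is classical: a trigonometric polynomial in two variables need not factor (Whittle, 1954; Besag, 1974). This does not exclude representations whose coefficients vary in space or whose edges join distant sites. Kelner et al. (2021) used grid minors for a related purpose, namely to construct precision matrices on which every preconditioned Lasso performs poorly.

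Equivalence of cyclic Gaussian models was studied by Ghassami et al. (2020), Améndola et al. (2020), and Johnson & Semnani (2025). We use the square-root viewpoint of the first work, but none of these equivalence criteria. We are not aware of an earlier superlinear lower bound for unrestricted square roots of planar precision matrices.

## 2. Directed Representations

Let $\Gamma=(V,E)$ be an undirected graph on $p$ vertices. Let $\mathcal S(\Gamma)$ be the space of real symmetric matrices whose off-diagonal entries vanish outside $E$. A Gaussian Markov field on $\Gamma$ is given by a positive definite $K\in\mathcal S(\Gamma)$. For $W\subseteq V$, we write $\partial W$ for the set of vertices outside $W$ with a neighbor in $W$.

**Definition 1 (Generic Field).** A positive definite $K\in\mathcal S(\Gamma)$ is *generic* if its $p+|E|$ free entries are algebraically independent over $\mathbb Q$.

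The fields that are not generic have Lebesgue measure zero in $\mathcal S(\Gamma)$.

Consider the model $X=B^\top X+N$, where $B$ has zero diagonal and the noise has diagonal covariance $\Omega$. Its precision matrix is $QQ^\top$, where $Q=(I-B)\Omega^{-1/2}$. The number $\|Q\|_0$ of nonzero entries of $Q$ is $p$ plus the number of edges of the DG. Conversely, every invertible $Q$ has this form after its columns are permuted and their signs are adjusted.

**Definition 2 (Directed Size).** A *square root* of $K$ is a real $p\times p$ matrix $Q$ with $QQ^\top=K$. The *directed size* $\operatorname{dg}(K)$ is the minimum of $\|Q\|_0$ over all square roots.

Thus $\operatorname{dg}(K)$ is the least number of parameters of a DG, cyclic or acyclic, that generates $K$.

**Definition 3 (Acyclic Size).** Given an ordering of $V$, the *cost* of a vertex $v$ is one plus the number of later vertices joined to $v$ by a path whose interior vertices all precede $v$. The *acyclic size* $\operatorname{chol}(\Gamma)$ is the minimum total cost of an ordering.

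The cost of $v$ is the number of nonzero entries in its column of the Cholesky factor of a generic field (Rose et al., 1976). Hence $\operatorname{dg}(K)\le\operatorname{chol}(\Gamma)$. The inequality can be strict.

**Example 1.** Let $\Gamma$ be a ring with $p\ge4$ vertices, so that $\operatorname{chol}(\Gamma)=3p-3$. Let column $j$ of $Q$ be supported on $\{j,j+1\}$ modulo $p$. The map $Q\mapsto QQ^\top$ takes values in $\mathcal S(\Gamma)$, and its derivative at $I$ is the bijection $D\mapsto D+D^\top$. Therefore $\operatorname{dg}(K)\le2p$ for all $K\in\mathcal S(\Gamma)$ near $I$.

The proofs of the statements below are given in the Supplementary Materials.

## 3. Characterizing the Supports of Square Roots

Throughout this section, $K$ is generic and $Q$ is any square root of $K$. Let $q_j$ be the $j$-th column of $Q$, let $P_j$ be its support, and let $s_j=|P_j|$. We call the columns $y_j$ of $Y=Q^{-\top}$ the *dual columns*. They satisfy
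$$Ky_j=q_j,\qquad K^{-1}=\sum_j y_jy_j^\top. \tag{1}$$

### 3.1. Counting Rotations

The square roots of $K$ are the matrices $QU$ with $U$ orthogonal. When $K$ is perturbed, its square root must be rotated to keep its zeros in place. Among $m$ columns there are only $\binom m2$ planar rotations. In the coordinates given by the dual columns, they change the skew-symmetric part of the perturbation and leave the symmetric part untouched. The symmetric part must therefore be absorbed by the nonzero entries of these same columns.

**Proposition 1.** *For every set $J$ of columns,*
$$\dim\{Y_J^\top AY_J: A\in\mathcal S(\Gamma)\}\le\sum_{j\in J}s_j.$$

We also need two links between supports and the graph. The second is a familiar rank property of Gaussian models (cf. Sullivant et al., 2010).

**Proposition 2.**

*(a) Every vector $y$ satisfies $|\partial\operatorname{supp}(y)|\le|\operatorname{supp}(Ky)|$.*

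*(b) If $|L|=|L'|=r$ and there are $r$ vertex-disjoint paths from $L$ to $L'$, then $(K^{-1})_{L,L'}$ has rank $r$.*

By (1) and part (a), the support of $y_j$ is cut off from the rest of the graph by at most $s_j$ vertices.

### 3.2. Sparse Columns and Grids

**Definition 4 (Grid).** A *$k$-grid* in $\Gamma$ is a $k\times k$ array of disjoint, nonempty, connected vertex sets, called *cells*, with an edge between every two cells that are horizontally or vertically adjacent. The union of the cells in a row of the array is a *horizontal line*, and *vertical lines* are defined likewise. We denote by $\nu_k(\Gamma)$ the maximum number of vertex-disjoint $k$-grids.

Since its support has a small boundary, the dual of a sparse column occupies either a small part of a large grid or almost all of it. The next result limits the second possibility.

**Proposition 3.** *Let $s\ge1$ be an integer, and fix a $k$-grid with $k\ge32s^4$. For any $2s$ columns with $s_j\le s$, some nontrivial linear combination of their duals vanishes on a horizontal line.*

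Hence, after a correction of rank less than $2s$, the duals of all sparse columns are localized. However, by Proposition 2(b), the covariance between distant lines has large rank. Comparing these facts in (1) gives one inequality for each scale $s$.

**Proposition 4.** *For all integers $s\ge1$ and $k\ge32s^4$,*
$$\sum_j\min(s_j,s)^2\ \ge\ \tfrac18\,s\,k^2\,\nu_k(\Gamma).$$

## 4. Graphical Characterization of Sparsity

We now add up the contributions of the different scales.

**Definition 5 (Grid Content).** The *grid content* of $\Gamma$ is
$$\Phi(\Gamma)=\sum_{k=1,2,4,8,\dots}k^2\,\nu_k(\Gamma).$$

**Theorem 1.** *For every graph $\Gamma$ and every generic field $K$ on $\Gamma$,*
$$\operatorname{dg}(K)\ge\Phi(\Gamma)/133.$$

No assumption is made on the degrees of the DG, the lengths of its edges, or its cycles. The DG may also depend on the values in $K$. Our main result shows that on planar graphs the bound is attained, up to a constant, by a DAG.

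**Theorem 2.** *For every graph $F$ there is a constant $C_F$ such that, if $\Gamma$ has no $F$ minor and $K$ is a generic field on $\Gamma$, then*
$$\Phi(\Gamma)/133\ \le\ \operatorname{dg}(K)\ \le\ \operatorname{chol}(\Gamma)\ \le\ C_F\,\Phi(\Gamma).$$
*In particular, there is an absolute constant $c>0$ such that $\operatorname{dg}(K)\ge c\operatorname{chol}(\Gamma)$ for every planar $\Gamma$.*

Consequently, a DG with fewer than $c\operatorname{chol}(\Gamma)$ parameters generates only a null set of the fields on a planar graph $\Gamma$. Example 1 shows that $c$ cannot exceed $2/3$.

Theorem 1 also covers higher-order lattice neighborhoods, which are not planar.

**Corollary 1.** *Fix $r\ge1$. Let $\Gamma$ have vertex set $[m]^2$, with $p=m^2\ge4$. Suppose it contains all nearest-neighbor edges and no edge longer than $r$. Then every generic field on $\Gamma$ has $\operatorname{dg}(K)=\Theta(p\log p)$. Moreover, every square root of $K$ has a column with $\Omega(p^{1/16})$ nonzero entries.*

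**Remark 1.** Neither genericity nor squareness can be dropped.

- If the column of $Q$ at site $(a,b)$ is supported on $(a,b)$, $(a+1,b)$ and $(a,b+1)$, then $QQ^\top$ is a field on the planar triangular lattice with directed size at most $3p$.
- A diagonally dominant $K$ is a sum of one rank-one term per edge and one per vertex. It therefore has a rectangular factor with at most $p+2|E|$ nonzero entries.

## 5. Conclusion

We determined, up to a constant factor, the number of parameters in the sparsest directed representation of almost every planar Gaussian Markov field. The answer is the same with and without cycles, and it is given by the grid content. In particular, a typical sparse conditional autoregression on a lattice is not a simultaneous autoregression with $O(p)$ coefficients.

Two cases are not settled by our results. On three-dimensional lattices, Theorem 1 gives order $p\log p$, while nested dissection needs order $p^{4/3}$. Also, fields with few parameters, such as stationary ones, are not generic and require different arguments.

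---

# Supplementary Materials

## A. Proof of Proposition 1

Let $A\in\mathcal S(\Gamma)$. Since the free entries of $K$ are algebraically independent, there is a derivation $\delta:\mathbb Q(K)\to\mathbb R$ with $\delta K=A$ entrywise. In characteristic zero, derivations extend along field extensions, so $\delta$ extends to $\mathbb Q(Q)$.

Put $D=\delta Q$. Then $D$ vanishes wherever $Q$ does, and $A=DQ^\top+QD^\top$. Since $Q^\top Y=I$,
$$Y_J^\top AY_J=Y_J^\top D_J+D_J^\top Y_J.$$
The right side is a fixed linear function of $D_J$, and $D_J$ lies in a space of dimension $\sum_{j\in J}s_j$. ∎

## B. Proof of Proposition 2

We first show that the rank of any submatrix of $K$ equals the size of a maximum matching between its rows and columns along nonzero entries.

A term of the minor $\det K_{I,I'}$ corresponds to a bijection $\pi:I\to I'$. The arrows $i\to\pi(i)$ form disjoint cycles, together with paths from $I\setminus I'$ to $I'\setminus I$. The monomial of the term determines $\pi$ up to reversing cycles. Reversing a cycle $c$ replaces $\pi$ by $\pi c^{-2}$, which preserves the sign. Hence no terms cancel, and by genericity the minor is nonzero whenever a perfect matching exists.

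**(a)** Assume $y\ne0$. Let $W=\operatorname{supp}(y)$, $P=\operatorname{supp}(Ky)$, and $I=(W\cup\partial W)\setminus P$. The matrix $K_{I,W}$ has a kernel vector with no zero entries. Therefore its rank is less than $|W|$, and deleting any one column leaves the rank unchanged.

By König's theorem, its nonzero entries can be covered by a set of rows and columns whose size equals the rank. This cover contains no column, since deleting that column would lower the rank. Every row of $K_{I,W}$ is nonzero, so the cover is $I$. Thus
$$|W|+|\partial W|-|P|\le|I|<|W|.$$

**(b)** By Jacobi's identity, it suffices to show that $K_{V\setminus L',V\setminus L}$ is nonsingular. Match each non-final vertex of a path to its successor, and each vertex off the paths to itself. This is a perfect matching. ∎

## C. Proof of Proposition 3

Fix the $k$-grid. If $|S|<k$, then some horizontal and some vertical line avoid $S$. Hence all lines avoiding $S$ lie in a single component of $\Gamma-S$, which we denote by $O(S)$. We use the following observation repeatedly.

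> $(\ast)$ Let $|\partial W|<k$. If $W$ contains a line, then $O(\partial W)\subseteq W$. If $W$ is disjoint from a horizontal line, then $O(\partial W)\cap W=\emptyset$.

Indeed, $O(\partial W)$ is connected and avoids $\partial W$, so it lies inside $W$ or outside $W$. It contains every line contained in $W$. It also contains a vertical line, and so meets every horizontal line.

Call a set $Z$ *free* if $Z\cap O(S)\ne\emptyset$ for all $S$ with $|S|<|Z|$. The next lemma is a version of the rooted grid theorem of Marx et al. (2017). We include a proof to obtain the form and the bound that we need.

**Lemma 1.** *Let $Z$ be free, with $|Z|=b\ge1$ and $k\ge6b^2$. There are a block $C\subseteq O(Z)$ of consecutive cells, of height $b$ and width $b^2$, and disjoint paths $\pi_1,\dots,\pi_b$ starting in $Z$, with the following property. The path $\pi_a$ avoids $C$ until it enters the leftmost cell of the $a$-th row of $C$, and then traverses the cells of that row in order.*

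*Proof.* Call an edge a *grid edge* if it lies within a cell or joins adjacent cells. Let $\Gamma'$ be a minimal spanning subgraph of $\Gamma$ that contains all grid edges and in which $Z$ is free. Until the last sentence of the proof, $O$ and $\partial$ refer to $\Gamma'$.

Among the sets $S$ with $|S|\le b$ and $O(S)\cap Z=\emptyset$, choose $S_0$ with $O_0=O(S_0)$ minimal. Such sets exist, since $S=Z$ is one.

We claim that only grid edges of $\Gamma'$ have an end in $O_0$. Let $e$ be any other edge. By minimality of $\Gamma'$, there is a set $S$ with $|S|<b$ for which the corresponding component in $\Gamma'-e$ avoids $Z$. Since $Z$ is free in $\Gamma'$, exactly one end $v$ of $e$ lies in this component. Then $O_1=O(S\cup\{v\})$ avoids $Z$ and both ends of $e$.

The set $O_0\cup O_1$ contains a line and avoids $Z$. By $(\ast)$ and freeness, $|\partial(O_0\cup O_1)|\ge b$. The function $W\mapsto|\partial W|$ is submodular, so $|\partial(O_0\cap O_1)|\le b$. Since $k>2b$, the set $O_0\cap O_1$ contains a line. Now $(\ast)$ and the minimality of $O_0$ give $O_0\subseteq O_1$, which proves the claim.

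As $k\ge3b(b+1)$, there are $3b$ consecutive horizontal lines avoiding $S_0$. They lie in $O_0$ and hence avoid $Z$. Within them, take a box of height $3b$ and width $b^2+2b$. It consists of a central block $C$ surrounded by $b$ disjoint rings of cells. For each row of $C$, call the $b$ cells to its left a *segment*, and choose a vertex of the segment adjacent to the leftmost cell of that row. Let $T$ be the set of the $b$ chosen vertices.

Suppose a set $S$ with $|S|<b$ meets all $Z$–$T$ paths in $\Gamma'-C$. One of the $b$ horizontal lines through $C$ avoids $S$, so by freeness there is a path from $Z$ to $C$ in $\Gamma'-S$. By the claim, this path meets every ring before it reaches $C$. Some ring and some segment avoid $S$, and they intersect. This gives a $Z$–$T$ path avoiding $S\cup C$, a contradiction.

By Menger's theorem, there are $b$ disjoint $Z$–$T$ paths in $\Gamma'-C$. We extend them along the rows of $C$. Finally, the horizontal lines through $C$ avoid $Z$, so $C\subseteq O(Z)$ in $\Gamma$. ∎

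For $Z$ as in Lemma 1, put $O=O(Z)$. Define vectors $h_v\in\mathbb R^Z$, for $v\in Z\cup O$, by
$$h_z=e_z\quad(z\in Z),\qquad \sum_u K_{vu}h_u=0\quad(v\in O). \tag{2}$$
This system has a unique solution, because $\partial O\subseteq Z$ and $K_{O,O}$ is invertible. The next lemma is in the spirit of the results of Curtis et al. (1998) on response matrices of planar networks.

**Lemma 2.** *The matrices $h_vh_v^\top$, $v\in Z\cup O$, span all symmetric $b\times b$ matrices.*

*Proof.* The vectors $h_v$ are rational functions of $K$ with rational coefficients. It therefore suffices to prove the statement for one matrix in $\mathcal S(\Gamma)$ whose $O\times O$ block is invertible.

Let $t:O\to\{1,2,\dots\}$ be injective, and put $t=0$ on $Z$. For $v\in O$, set $K_{vv}=\varepsilon^{t(v)}$. For each edge $uv$ with $t(u)<t(v)$, set $K_{uv}=-c_{uv}\varepsilon^{t(v)}$. Divide the equation at $v$ in (2) by $\varepsilon^{t(v)}$. As $\varepsilon\to0$, the system tends to the unitriangular system
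$$h_v=\sum_{u:\,t(u)<t(v)}c_{uv}h_u. \tag{3}$$
The solutions converge as well. Since spanning is an open condition, it suffices to find an order $t$ and coefficients $c$ for which the solution of (3) has the required property.

The paths of Lemma 1 lie in $Z\cup O$. Number $Z$ so that $\pi_a$ starts at its $a$-th vertex. Give the path edges coefficient $1$, so that $\pi_a$ initially carries the value $e_a$.

In each column of cells of $C$, we may choose one index $a$ and a *rung*. This is a path from $\pi_a$ to $\pi_{a+1}$ inside the two corresponding cells, with interior disjoint from both paths. Give its last edge coefficient $\pm1$ and its other edges coefficient $1$. All remaining edges get coefficient $0$.

Order the parts of the paths before $C$ first, and then proceed through $C$ column by column. Within a column, put the vertices of the paths other than $\pi_{a+1}$ first, then the interior of the rung, and then the vertices of $\pi_{a+1}$. Each path is ordered along its direction, and unused vertices come last. In (3), the rung then adds the current value of $\pi_a$ to that of $\pi_{a+1}$, or subtracts it.

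For each $a$, perform the additions $a\to a+1,\dots,b-1\to b$, and then undo them in reverse order. This uses $b(b-1)$ columns in total, and it produces every vector $e_a+\dots+e_{a'}$ with $a\le a'$. In the basis $f_a=e_1+\dots+e_a$, these are the vectors $f_a$ and their pairwise differences. Their outer squares span the symmetric matrices. ∎

**Proof of Proposition 3.** Let $J$ be the set of the $2s$ columns, and suppose that no nontrivial combination of their duals vanishes on a horizontal line. Put $P=\bigcup_{j\in J}P_j$. Let $Z$ be a smallest set with $O(Z)\cap P=\emptyset$. Then $b=|Z|\le|P|\le2s^2$, so $k\ge6b^2$.

The set $Z$ is free. Indeed, if $O(S)$ avoids $Z$, then $O(S)\subseteq O(Z)$, so $O(S)$ avoids $P$ and $|S|\ge b$.

Let $y$ be a combination of the $y_j$, $j\in J$. By (1), $Ky$ vanishes on $O(Z)$, and hence $y(v)=h_v^\top y_Z$ for $v\in Z\cup O(Z)$. If $y_Z=0$, then $y$ vanishes on $O(Z)$, which contains a horizontal line. Therefore $Y_{Z,J}$ has rank $2s$. For $v\in Z\cup O(Z)$ we have
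$$Y_J^\top e_ve_v^\top Y_J=Y_{Z,J}^\top\,h_vh_v^\top\,Y_{Z,J}.$$
By Lemma 2, these matrices span all symmetric $2s\times2s$ matrices. Proposition 1 now gives $s(2s+1)\le2s^2$, a contradiction. ∎

## D. Proof of Proposition 4

Fix $\nu=\nu_k(\Gamma)$ disjoint $k$-grids, where we may assume $\nu\ge1$. Write $O_i(S)$ for the component $O(S)$ defined by grid $i$. Put $d=2s^2$. Call column $j$ *light* if $s_j\le s$, and *heavy* otherwise. The proof consists of four steps.

**Step 1: Grouping the grids.** This step is an elementary form of the tangle decomposition of Robertson & Seymour (1991). We maintain a partition of the grids into groups, each with a *region* $R\subseteq V$. Initially there is one group, with region $V$.

Suppose two grids $i,i'$ of a group have $O_i(S)\ne O_{i'}(S)$ for some $S$ with $|S|\le d$. Put $O=O_i(S)$ and $O'=V\setminus(O\cup S)$, and split the group. The grids whose component is $O$ receive the region $R\cap O$, and the others receive $R\cap O'$. We have
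$$\partial(R\cap O)\subseteq(\partial R\cap O)\cup S,\qquad \partial(R\cap O')\subseteq(\partial R\cap O')\cup S.$$
Hence a split increases $\sum_R|\partial R|$ by at most $2d$.

The process stops after fewer than $\nu$ splits. Call a horizontal line *clean* if it avoids all the sets $S$ that were used. At the end:

1. The regions are disjoint, and $\sum_R|\partial R|\le2d\nu$.
2. All but at most $d\nu$ horizontal lines are clean, and each clean line lies in the region of its group.
3. Grids in the same group have the same component $O_i(S)$ whenever $|S|\le d$.

**Step 2: Localizing the light columns.** Fix a group with region $R$, and one grid in it. Let $J_R$ be a maximal set of light columns such that no nontrivial combination of their duals vanishes on a horizontal line of this grid. By Proposition 3, $|J_R|<2s$. By maximality, for every light $j$ there is a vector
$$u_j^R\in y_j+\operatorname{span}\{y_i:i\in J_R\}$$
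that vanishes on such a line. For $j\in J_R$ we take $u_j^R=0$.

Let $W$ be the support of $u_j^R$. By (1) and Proposition 2(a), $|\partial W|\le d$. By $(\ast)$ and property 3, $W$ is disjoint from $O_i(\partial W)$ for every grid $i$ of the group. Thus, if a cell of such a grid meets $W$, both lines through the cell meet $\partial W$. It follows that $W$ meets at most $d^2$ cells of the group in total.

**Step 3: Discarding exceptional lines.** For a set $I$ of light columns, let $f(I)$ be the number of clean lines of the group that meet the support of some $u_j^R$ with $j\in I$. We claim that
$$f(I)\le|\partial R|+d+\sum_{j\in I}|P_j\cap R|+\tfrac12|I|. \tag{4}$$

Choose a combination $u$ of these vectors whose support is the union of their supports. Let $u'$ be its restriction to $\bar R=R\cup\partial R$. The vector $K_{\bar R,\bar R}u'$ agrees with $Ku$ on $R$. Hence it has at most $|\partial R|+d+\sum_{j\in I}|P_j\cap R|$ nonzero entries. The matrix $K_{\bar R,\bar R}$ is generic for $\Gamma[\bar R]$, so Proposition 2(a) gives the same bound for the boundary of $\operatorname{supp}(u')$ in that graph.

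A clean line that meets $\operatorname{supp}(u')$ either contains a vertex of this boundary or lies entirely in the support. By Step 2, at most $|I|d^2/k\le|I|/2$ lines are of the second kind. This proves (4).

Now start with $I=\emptyset$, and add a light column $j$ as long as doing so increases $f$ by more than $2|P_j\cap R|$. At termination,
$$f(I)\ge2\sum_{j\in I}|P_j\cap R|+|I|.$$
Together with (4), this gives $f(I)\le2|\partial R|+2d$. Discard these $f(I)$ lines, and call the remaining clean lines *good*. The support of each $u_j^R$ meets at most $2|P_j\cap R|$ good lines of the group.

We do this for every group. By properties 1 and 2, at most $7d\nu=14s^2\nu$ horizontal lines are not good. Define $u_j$ on the union of the regions by $u_j=u_j^R$ on $R$. Then:

- (i) The support of $u_j$ meets at most $2s_j$ good lines.
- (ii) On the union of the regions, the differences $y_j-u_j$ lie in a common space of dimension at most $2s\nu$.

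**Step 4: Comparing ranks.** In each grid, list the good lines from top to bottom and divide them into consecutive batches of $2s$, leaving fewer than $2s$ unused. The total number $M$ of batches satisfies
$$M\ge\frac{(k-14s^2-2s)\nu}{2s}\ge\frac{k\nu}{4s}.$$

From each batch, choose one of its first $s$ lines and one of its last $s$ lines, all uniformly and independently. Fix one vertex in every cell. Let $L$ and $L'$ consist of the fixed vertices on the chosen lines of the first and second kind, respectively. Following the vertical lines within each batch gives $Mk$ disjoint paths from $L$ to $L'$. By Proposition 2(b),
$$\operatorname{rank}\,(K^{-1})_{L,L'}=Mk\ge\frac{k^2\nu}{4s}.$$

On the other hand, by (1), this matrix equals $\sum_j(y_j)_L(y_j)_{L'}^\top$. Each heavy column contributes rank at most one. By (ii), replacing $y_j$ by $u_j$ in all light terms changes the sum by a matrix of rank at most $4s\nu$.

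Suppose the support of $u_j$ meets $a$ lines in first halves of batches and $a'$ lines in second halves. By (i), $a+a'\le2s_j$. The term $(u_j)_L(u_j)_{L'}^\top$ is therefore nonzero with probability at most $aa'/s^2\le s_j^2/s^2$. Taking expectations,
$$\frac{k^2\nu}{4s}\le4s\nu+\frac1{s^2}\sum_j\min(s_j,s)^2.$$
Since $4s\le k^2/(8s)$, the proposition follows. ∎

## E. Proof of Theorem 1

We sum over scales, as in the lower bounds of Hoffman et al. (1973) for elimination and of Pippenger (1982) for superconcentrators.

Put $a_t=4^t\nu_{2^t}(\Gamma)$. A $2k$-grid contains four disjoint $k$-grids, so $p=a_0\ge a_1\ge\cdots$. For every $x\ge1$, summing two geometric series gives
$$\sum_{t\ge0}2^{-t}\min(x,2^t)^2\le4x.$$
Let $Q$ be a square root of $K$. Apply Proposition 4 with $s=2^t$ and $k=2^{4t+5}$, divide by $s$, and sum over $t$. This gives $\sum_{t\ge0}a_{4t+5}\le32\|Q\|_0$. Since $\|Q\|_0\ge p$,
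$$\Phi(\Gamma)\le5p+4\sum_{t\ge0}a_{4t+5}\le133\|Q\|_0.\qquad∎$$

## F. Proof of Theorem 2

It remains to prove $\operatorname{chol}(\Gamma)\le C_F\Phi(\Gamma)$. We use two known facts.

- There is a constant $c_F\ge1$ such that every graph with no $F$ minor and no $k$-grid has a tree decomposition with bags of size at most $c_Fk$ (Demaine & Hajiaghayi, 2008).
- Given a tree decomposition and a set of marked vertices, there is a bag whose complement splits into two sets with no edge between them, each containing at most two thirds of the marked vertices. This is the standard separator property of tree decompositions.

For $R\subseteq V$, let $\gamma(R)$ be the least total cost of the vertices of $R$ in an ordering that places $R$ first. Write $\Phi(R)$ and $\nu_k(R)$ for the values on $\Gamma[R]$. Put $\beta=32c_F^2$ and $C_F=33(11\beta)^2$. We prove by induction on $|R|$ that
$$\gamma(R)\le C_F\,\Phi(R)+|\partial R|^2. \tag{5}$$
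Taking $R=V$ gives the theorem. The case $R=\emptyset$ is trivial.

Let $R\ne\emptyset$, $x=|\partial R|$, and $\bar R=R\cup\partial R$. Let $g$ be the largest power of two with $\nu_g(R)\ge1$. Fix a tree decomposition of $\Gamma[\bar R]$ whose largest bag size $\sigma$ is as small as possible.

**Claim.** $\sigma^2\le\beta g(g+x)$.

*Proof.* We follow an argument for damaged grids (Eppstein, 2014). Let $m=\lfloor\sqrt{x/g}\rfloor+1$, and suppose $\Gamma[\bar R]$ contains a $4gm$-grid. Divide it into $m^2$ disjoint $4g$-grids. One of them contains at most $2g$ vertices of $\partial R$, so at least $2g$ of its horizontal lines and $2g$ of its vertical lines lie in $R$. Their union contains a $2g$-grid, contrary to the choice of $g$. Hence $\sigma\le4c_Fgm\le4c_F(\sqrt{gx}+g)$, and the claim follows. ∎

Suppose $\bar R$ is partitioned into a bag $S$ and two sets $A_1,A_2$ with no edge between them. Put $R_i=R\cap A_i$ and $x_i=|\partial R\cap A_i|$. Then
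$$x_1+x_2\le x,\qquad|\partial R_i|\le x_i+\sigma,\qquad \nu_k(R_1)+\nu_k(R_2)\le\nu_k(R)\ \text{ for all }k.$$

Order $R_1$ first, then $R_2$, and then $R\cap S$. As no edge joins $R_1$ to $R_2$, their costs do not interact. Each vertex of $R\cap S$ costs at most $\sigma+x$. If both $R_i$ are proper subsets of $R$, the induction hypothesis gives
$$\gamma(R)\le C_F\big(\Phi(R_1)+\Phi(R_2)\big)+x_1^2+x_2^2+3\sigma x+3\sigma^2. \tag{6}$$

**Case 1: $x\ge10\sigma$.** Mark $\partial R$, and choose $S$ so that $x_1,x_2\le2x/3$. Then $|\partial R_i|<x$, so $R_i\ne R$. The last four terms of (6) sum to at most
$$\left(\tfrac59+\tfrac3{10}+\tfrac3{100}\right)x^2\le x^2.$$
This proves (5).

**Case 2: $x<10\sigma$.** The claim gives $\sigma^2\le\beta g(g+10\sigma)$, and hence $\sigma\le11\beta g$. We choose $S$ as in the packing argument of Robertson & Seymour (1986).

Root the tree, and let $V_t$ be the union of the bags at and below a node $t$. Take a lowest node $t$ such that $V_t\cap R$ contains a $g$-grid. Let $S$ be its bag, and put $A_1=V_t\setminus S$ and $A_2=\bar R\setminus V_t$.

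A connected subset of $A_1$ lies in $V_{t'}$ for a child $t'$ of $t$, so $\nu_g(R_1)=0$. The grid in $V_t\cap R$ is disjoint from $R_2$, so $\nu_g(R_2)\le\nu_g(R)-1$. Thus both $R_i$ are proper subsets of $R$, and
$$\Phi(R_1)+\Phi(R_2)\le\Phi(R)-g^2.$$
The last four terms of (6) sum to at most $x^2+33\sigma^2\le x^2+C_Fg^2$. This proves (5).

The statement for planar graphs follows by taking $F$ to be the complete graph on five vertices. ∎

## G. Proof of Corollary 1

For $k\le m$ we have $\nu_k(\Gamma)\ge\lfloor m/k\rfloor^2\ge p/(4k^2)$. Hence $\Phi(\Gamma)\ge\frac18p\log_2p$, and Theorem 1 gives the lower bound. Nested dissection with separating strips of width $r$ gives $\operatorname{chol}(\Gamma)=O(p\log p)$, with a constant depending on $r$ (George, 1973; Lipton et al., 1979).

For the last statement, assume $m\ge32$, and apply Proposition 4 with $k=m$ and $s=\lfloor(m/32)^{1/4}\rfloor$. This gives $p\max_js_j^2\ge sp/8$. Therefore $\max_js_j=\Omega(m^{1/8})=\Omega(p^{1/16})$. ∎
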